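\documentclass[11pt,english]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\fen}{\partial_{\!F}}
\DeclareMathOperator*{\Limsup}{Limsup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Minimality of the Core Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Voisei's minimality theorem:
every subdifferential that obeys a suitable local-minimum principle recovers
the core subgradients in the closure of its graph.  Both forms of the theorem,
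for complete metrizable topological vector spaces and for Banach spaces, are
obtained under the original hypotheses.  No variational principle is quoted.
The proof uses the inequality defining an inexact proximal step twice, once to
sum it and once to pass to the limit in it.  An example shows that
completeness, which is used only to produce this limit, cannot be omitted.
\end{abstract}

\section{Introduction}

The subdifferentials of nonsmooth analysis disagree on many functions, but most
of them obey some version of Fermat's rule.  Voisei \cite{Voisei} identified a
set of slopes that such a rule already forces into the closure of the graph.
These \emph{core subgradients} of $f$ at $x$ are the functionals $x^{*}$ for
which $f-x^{*}$ falls below its value at $x$ by only $o(r)$ on the ball of
radius $r$, along some sequence of radii $r\downarrow0$.

The purpose of this paper is to prove that result directly from the
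definitions.  It has two forms.  Theorem~\ref{thm:metric} below, which is
\cite[Theorem~3]{Voisei}, assumes an exact Fermat rule and a perturbation rule
on a complete metrizable topological vector space.  Theorem~\ref{thm:banach},
which is \cite[Theorem~5]{Voisei}, assumes a fuzzy Fermat rule on a Banach
space.

In \cite{Voisei} each form is deduced from Ekeland's variational principle
\cite{Ekeland1974}.  So is a closely related earlier statement, the necessary
condition for approximate local minimizers in Lassonde
\cite[Proposition~6.1]{Lassonde}.  The standard proofs of Ekeland's principle in
turn construct a minimal element for a partial order; see
\cite{Ekeland1979} and, for a recent account, \cite[Section~3.2]{Gigli}.  Here
this chain of arguments is replaced by one recursion: on a fixed ball, $x_n$
almost minimizes $f-x^{*}+\lambda d(\cdot,x_{n-1})$.  The sequence has finite
length, and Fermat's rule applies at its limit.

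The recursion itself is not new.  It is the proximal point method of Martinet
\cite{Martinet} and Rockafellar \cite{Rockafellar}, with summable errors and
with the distance in place of its square.  Steps penalized by a distance appear
in the work of Attouch and Soubeyran on costs to move \cite{AttouchSoubeyran},
which is closely tied to Ekeland's principle, and in the theory of
rate-independent systems \cite{MielkeRoubicek}.  In finite dimensions one exact
step suffices, as in Hiriart-Urruty's proof of the principle
\cite{HiriartUrruty}.  Repeated approximate minimization, with accumulating
penalties, is also the method of Borwein and Preiss \cite{BorweinPreiss}.  The
contribution here is the resulting proof of the minimality theorem.

Section~\ref{sec:proof} contains the whole proof.  Section~\ref{sec:comparison}
compares it with the earlier arguments and shows that completeness is needed.

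\section{Core subgradients and their minimality}\label{sec:proof}

Throughout, $(X,s)$ is a real topological vector space whose topology $s$ is
generated by a metric $d$, not necessarily translation invariant.  Its
topological dual is $X^{*}$, the pairing is $\langle x,x^{*}\rangle$, and
$\overline B_d(x;r)$ is the closed ball with center $x$ and radius $r$.  Lower
semicontinuous is abbreviated to l.s.c.  The definitions and axioms are those
of \cite{Voisei}.

\begin{definition}[core subdifferential]\label{def:core}
Let $f:X\to\Rbar$.  A functional $x_0^{*}\in X^{*}$ belongs to
$\eth_d f(x_0)$ when $f(x_0)$ is finite and there are radii
$\delta_\varepsilon>0$, one for each $\varepsilon>0$, such that
$\limsup_{\varepsilon\downarrow0}\delta_\varepsilon/\varepsilon=+\infty$ and
\[
f(u)-f(x_0)-\langle u-x_0,x_0^{*}\rangle\ge-\varepsilon
\qquad\bigl(u\in\overline B_d(x_0;\delta_\varepsilon)\bigr).
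\]
The subscript $d$ is dropped when $d$ is the metric of a norm.
\end{definition}

\begin{lemma}[nearby minimum points]\label{lem:prox}
Suppose that $(X,d)$ is complete, $f:X\to\Rbar$ is l.s.c.\ near $x_0$, and
$x_0^{*}\in\eth_d f(x_0)$.  Then there are points $y_\lambda$, $\lambda>0$,
such that $f(y_\lambda)$ is finite, $y_\lambda$ is a local minimum point of
\[
f-x_0^{*}+\lambda d(\cdot,y_\lambda),
\]
and $y_\lambda\to x_0$, $f(y_\lambda)\to f(x_0)$ as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
Put $F(u):=f(u)-f(x_0)-\langle u-x_0,x_0^{*}\rangle$ and fix $\lambda>0$.
There are arbitrarily small $\varepsilon>0$ with
$\delta_\varepsilon\ge3\varepsilon/\lambda$.  Take one so small that
$\varepsilon\le\lambda^{2}$ and $F$ is l.s.c.\ on
$B:=\overline B_d(x_0;3\varepsilon/\lambda)$.  Since $F(x_0)=0$ and
$F\ge-\varepsilon$ on $B$, every function $F+\lambda d(\cdot,z)$ has a finite
infimum on $B$.  We may therefore choose $x_1,x_2,\ldots\in B$ in turn, with
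$F(x_n)$ finite and
\begin{equation}\label{eq:prox}
F(x_n)+\lambda d(x_n,x_{n-1})
\le F(u)+\lambda d(u,x_{n-1})+2^{-n}\varepsilon
\qquad(u\in B).
\end{equation}

Take $u=x_{n-1}$ in \eqref{eq:prox} and sum over $n\le N$:
\[
F(x_N)+\lambda\sum_{n=1}^{N}d(x_n,x_{n-1})\le\varepsilon .
\]
Hence $F(x_N)\le\varepsilon$ and, because $F(x_N)\ge-\varepsilon$, the sum of
the distances is at most $2\varepsilon/\lambda$.  By completeness, $(x_n)$
converges to a point $y$ with $d(y,x_0)\le2\varepsilon/\lambda$.  Thus $y$ is
interior to $B$, and $|F(y)|\le\varepsilon$ by lower semicontinuity.

Now fix $u$ and let $n\to\infty$ in \eqref{eq:prox}:
\[
F(y)\le\liminf_{n}F(x_n)\le F(u)+\lambda d(u,y)\qquad(u\in B).
\]
So $y_\lambda:=y$ is a local minimum point as required.  Finally,
$d(y_\lambda,x_0)\le2\lambda$ and $|F(y_\lambda)|\le\lambda^{2}$, which give
both limits because $x_0^{*}$ is continuous.
\end{proof}

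A \emph{subdifferential} is an arbitrary assignment of a set
$\partial f(x)\subset X^{*}$ to each $f:X\to\Rbar$ and $x\in X$.  Given a
topology $\tau$ on $X^{*}$, the set
\[
s\times\tau\text{-}\Limsup_{y\to x}\partial f(y)
\]
consists of the $\tau$-limits of nets $y_i^{*}\in\partial f(y_i)$ for which
$y_i\to x$ and $f(y_i)\to f(x)$.

For a linear topology $\mu^{*}$ on $X^{*}$, write
$f\in S_{\mu^{*}}(\partial,x)$ if there are a neighborhood $V$ of $x$ on which
$f$ is l.s.c.\ and a $\mu^{*}$-bounded set $M\subset X^{*}$ such that
\begin{equation}\label{eq:S}
\partial\bigl(f+z^{*}+\lambda d(\cdot,y)\bigr)(y)
\subset\partial f(y)+z^{*}+\lambda M
\qquad(y\in V,\ z^{*}\in X^{*},\ \lambda\ge0).
\end{equation}

\begin{theorem}[Voisei]\label{thm:metric}
Suppose that $(X,d)$ is complete, $\mu^{*}$ is a linear topology on $X^{*}$,
and the subdifferential $\partial$ satisfies
\begin{description}[leftmargin=2.8em]
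\item[{\rm[M]}] $0\in\partial h(y)$ whenever $h:X\to\Rbar$ has a finite local
minimum at $y$.
\end{description}
If $x\in X$ and $f\in S_{\mu^{*}}(\partial,x)$, then
\[
\eth_d f(x)\subset s\times\mu^{*}\text{-}\Limsup_{y\to x}\partial f(y).
\]
\end{theorem}

\begin{proof}
Given $x^{*}\in\eth_d f(x)$, take $y_\lambda$ from Lemma~\ref{lem:prox}.  For
small $\lambda$ we have $y_\lambda\in V$, so [M] and \eqref{eq:S} give
\[
0\in\partial\bigl(f-x^{*}+\lambda d(\cdot,y_\lambda)\bigr)(y_\lambda)
\subset\partial f(y_\lambda)-x^{*}+\lambda M .
\]
Choose $y_\lambda^{*}\in\partial f(y_\lambda)$ with
$x^{*}-y_\lambda^{*}\in\lambda M$.  Since $M$ is bounded,
$y_\lambda^{*}\to x^{*}$ in $\mu^{*}$ as $\lambda\downarrow0$, while
$y_\lambda\to x$ and $f(y_\lambda)\to f(x)$.
\end{proof}

Next let $X$ be a Banach space, let $w^{*}$ be the weak-star topology of
$X^{*}$, and let
\[
\fen g(y):=\{z^{*}\in X^{*}\mid
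\langle v,z^{*}\rangle\le g(y+v)-g(y)\text{ for all }v\in X\}
\]
be the Fenchel subdifferential of $g:X\to\mathbb R$.  One calls $\partial$ an
\emph{abstract subdifferential} on a class $\mathcal F\subset\Rbar^{X}$ when the
following holds.
\begin{description}[leftmargin=2.8em]
\item[{\rm[P]}] Whenever $f\in\mathcal F$ is finite at $y$ and l.s.c.\ near
$y$, $g:X\to\mathbb R$ is convex and continuous, and $f+g$ has a local minimum
at $y$,
\[
0\in s\times w^{*}\text{-}\Limsup_{z\to y}\partial f(z)+\fen g(y).
\]
\end{description}

\begin{theorem}[Voisei]\label{thm:banach}
Suppose that $X$ is a Banach space and $\partial$ is an abstract
subdifferential on $\mathcal F$.  If $f\in\mathcal F$ is l.s.c.\ near $x\in X$,
then
\[
\eth f(x)\subset s\times w^{*}\text{-}\Limsup_{y\to x}\partial f(y).
\]
\end{theorem}

\begin{proof}
Let $\Gamma$ be the closure of $\{(z,f(z),z^{*})\mid z^{*}\in\partial f(z)\}$
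in $X\times\Rbar\times(X^{*},w^{*})$.  By definition,
$y^{*}\in s\times w^{*}\text{-}\Limsup_{z\to y}\partial f(z)$ means that
$(y,f(y),y^{*})\in\Gamma$.

Given $x^{*}\in\eth f(x)$, take $y_\lambda$ from Lemma~\ref{lem:prox}.  For
small $\lambda$, $f$ is l.s.c.\ near $y_\lambda$, so [P] applies there with
$g=-x^{*}+\lambda\|\cdot-y_\lambda\|$.  It gives $y_\lambda^{*}$ with
$(y_\lambda,f(y_\lambda),y_\lambda^{*})\in\Gamma$ and
$-y_\lambda^{*}\in\fen g(y_\lambda)$.  The latter says that
$\langle v,x^{*}-y_\lambda^{*}\rangle\le\lambda\|v\|$ for all $v$, that is,
$\|x^{*}-y_\lambda^{*}\|\le\lambda$.  Since $\Gamma$ is closed, letting
$\lambda\downarrow0$ gives $(x,f(x),x^{*})\in\Gamma$.
\end{proof}

The functionals $y_\lambda^{*}$ converge in norm.  The proof therefore also
gives the variant noted in \cite{Voisei}, in which the norm topology of $X^{*}$
replaces $w^{*}$ both in [P] and in the conclusion.

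\section{Comparisons and an example}\label{sec:comparison}

\subsection{Earlier proofs}

The point $y$ in Lemma~\ref{lem:prox} satisfies a weakened form of the
conclusion of Ekeland's principle.  The usual sequential proof of that principle
\cite{Ekeland1979,Gigli} introduces the relation
\[
u\preceq z\quad\Longleftrightarrow\quad F(u)+\lambda d(u,z)\le F(z).
\]
One checks that it is transitive and that the sets $\{u\mid u\preceq z\}$ are
closed.  One then almost minimizes $F$ on a nested sequence of these sets,
proves that they shrink to a point, and verifies that this point is minimal.
This yields a strict minimum and the exact bound $F(y)\le F(x_0)$.  The
minimality theorem needs neither: [M] and [P] accept any local minimum, and
$F(y)\le F(x_0)+\varepsilon$ is enough for the values to converge.  Once these
two conclusions are given up, the iterates need not descend, and the order and
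the nested sets can be discarded.  Every step in \eqref{eq:prox} is tested
against the same set $B$, so the minimum property of $y$ is just the limit of
\eqref{eq:prox}.

The remainder of the argument is also shorter.  Each proof in \cite{Voisei}
distinguishes whether the supporting radii stay away from zero, and extracts a
subsequence when they do not.  Fixing $\lambda$ first and using the radius
$3\varepsilon/\lambda$ makes this unnecessary.  The Banach-space proof there
ends by building a diagonal net from a sequence of nets.  Here that step is the
fact that $\Gamma$ is closed.

\subsection{The role of completeness}

Completeness was used once, for the convergence of $(x_n)$.  Ekeland's principle
is known to characterize complete metric spaces \cite{Sullivan}.  The same
device, the distance to a missing point, shows that Theorem~\ref{thm:metric}
characterizes Banach spaces among normed spaces.

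\begin{example}[incomplete spaces]\label{ex:incomplete}
On every incomplete normed space $X$, with $\mu^{*}$ the norm topology, there
are a subdifferential $\partial$ satisfying [M] and a Lipschitz function
$f\in S_{\mu^{*}}(\partial,0)$ for which the inclusion of
Theorem~\ref{thm:metric} fails at $0$.
\end{example}

\begin{proof}[Verification of Example~\ref{ex:incomplete}]
Take a unit vector $p\notin X$ in the completion $\widehat X$, let
$T:=\{0\}\cup\{1/n!\mid n\ge1\}$, and put
\[
f(u):=\min_{t\in T}\bigl(2\|u-tp\|-t\bigr).
\]
This formula defines a $2$-Lipschitz function on $X$, and also on
$\widehat X$, with $f(0)=0$.  If $\|u\|\le1/(2\,n!)$, the terms with
$t\ge1/n!$ are nonnegative, so $f(u)\ge-1/(n+1)!$.  Taking
$\delta_\varepsilon=1/(2\,n!)$ for $\varepsilon=1/(n+1)!$, and
$\delta_\varepsilon=\varepsilon/2$ otherwise, shows that $0\in\eth f(0)$.

We claim that $c:=\|z^{*}\|+\lambda\ge1$ whenever $\lambda\ge0$ and $y\in X$ is
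a local minimum point of $f+z^{*}+\lambda\|\cdot-y\|$.  Indeed,
$f(y)-f(u)\le c\|u-y\|$ for $u$ near $y$ in $X$, and by density in
$\widehat X$.  If $y=0$, take $u=tp$ with small positive $t\in T$; then
$f(u)\le-t$, so $c\ge1$.  If $y\ne0$, let $t$ attain the minimum defining
$f(y)$.  Then $tp\ne y$, and $f(y)-f(u)\ge2\|u-y\|$ on the segment from $y$ to
$tp$, so $c\ge2$.

Let $A:=\{a^{*}\in X^{*}\mid\|a^{*}\|\ge1\}$ and define
$\partial(f+z^{*})(y):=A+z^{*}$ for all $y\in X$ and $z^{*}\in X^{*}$.  For
every other function $h$, let $\partial h(y)$ be $\{0\}$ at local minimum points
and empty elsewhere.  The claim with $\lambda=0$ gives [M].

We check \eqref{eq:S} with $V=X$ and $M$ the closed dual unit ball.  For
$\lambda=0$ it is an equality.  For $\lambda>0$ the function
$\lambda\|\cdot-y\|$ is not linear, so the left side is empty or $\{0\}$.  In
the second case the ball $-z^{*}-\lambda M$ contains a functional of norm
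$c\ge1$, and hence $0\in A+z^{*}+\lambda M$.  Thus
$f\in S_{\mu^{*}}(\partial,0)$.  However,
$s\times\mu^{*}\text{-}\Limsup_{y\to0}\partial f(y)=A$, and $0\notin A$.
\end{proof}

\section{Conclusion}

Both forms of the minimality theorem follow from inequality \eqref{eq:prox}.
The core condition supplies a ball whose radius exceeds the length of the
proximal sequence, completeness supplies the limit, and the Fermat rule supplies
a subgradient at or near that limit.  Lemma~\ref{lem:prox} does not involve
$\partial$, so it can be combined with any other axiom that produces
subgradients at local minima of distance perturbations.

\end{document}
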